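# A Sharp Threshold for Removing the Additive Errors of $C^{1,\alpha}$ Asymptotically Nonexpansive Mappings in the Intermediate Sense in Infinite-Dimensional Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $C$ be either a real Hilbert space $H$ or a bounded closed convex subset of $H$ with nonempty interior. Let $S:C\to C$ have a bounded, $\alpha$-Hölder continuous derivative, where $0<\alpha\le1$, and suppose that
$$\|S^nx-S^ny\|^2\le(1+\gamma_n)\|x-y\|^2+c_n,\quad\forall x,y\in C,$$
with null sequences $\{\gamma_n\}$ and $\{c_n\}$. We ask how fast $c_n$ must decay in order to be removable. We prove that $S$ is asymptotically nonexpansive if, for all large $n$,
$$c_n\le\exp\big(-n\,e^{-\beta\sqrt{\log n}}\big)\quad\text{with some }0<\beta<\sqrt{8\log(1+\alpha)}.$$
When $H$ is infinite-dimensional, this fails for $\beta=\sqrt{8\log(1+\alpha)}$. In that case we also show that no rate $\exp(-n^\sigma)$ with $\sigma<1$ suffices for $C^\infty$ mappings, and that no positive rate suffices for $C^1$ mappings.

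**Keywords:** Asymptotically nonexpansive mapping in the intermediate sense; Nearly Lipschitzian mapping; Hölder continuous derivative; Linearized stability; Weighted shift.

**AMS subject classifications.** 47H09, 47H10, 37C75.

## 1. Introduction

Throughout, $H$ is a real Hilbert space, $C\subset H$ is nonempty, closed and convex, and $S$ maps $C$ into itself. We write $F(S)$ for the set of fixed points of $S$ and $\operatorname{Lip}(S)$ for its least Lipschitz constant. Following Goebel and Kirk [4], $S$ is called *asymptotically nonexpansive* if
$$\|S^nx-S^ny\|\le(1+\gamma_n)\|x-y\|,\quad\forall x,y\in C,\ n\ge1,$$
for some nonnegative null sequence $\{\gamma_n\}$. Bruck, Kuczumow and Reich [2] allowed an additive error. In the form used in [8,11], $S$ is *asymptotically nonexpansive in the intermediate sense* if
$$\|S^nx-S^ny\|^2\le(1+\gamma_n)\|x-y\|^2+c_n,\quad\forall x,y\in C,\ n\ge1,\tag{1}$$
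for some nonnegative null sequences $\{\gamma_n\}$ and $\{c_n\}$. Examples separating such classes are surveyed in [7].

Naraghirad, Wong and Yao [8] proved strong convergence of a hybrid extragradient-like method for uniformly continuous mappings satisfying (1) with $\sum\gamma_n<\infty$. The errors $c_n$ appear explicitly in the half-spaces of their algorithm. A mapping satisfying (1) need not be Lipschitz, but it is natural to ask what the errors contribute when $S$ is smooth:

*How fast must $c_n$ decay to force a smooth mapping satisfying (1) to be asymptotically nonexpansive?*

Inequality (1) says nothing about distances much smaller than $\sqrt{c_n}$. Smoothness must supply that information, although the derivatives of $S^n$ may a priori grow exponentially. For $\beta>0$, $0<\alpha\le1$ and $t\ge1$, put
$$\omega_\beta(t)=t\,e^{-\beta\sqrt{\log t}},\qquad\beta_\alpha=\sqrt{8\log(1+\alpha)}.$$
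Suppose that $C$ is $H$, or is bounded with nonempty interior, and that $S$ has a bounded $\alpha$-Hölder derivative. Theorem 1 and Corollary 2 show that the rate $c_n=e^{-\omega_\beta(n)}$ suffices when $\beta<\beta_\alpha$. Theorem 4 shows that, if $\dim H=\infty$, it does not suffice when $\beta\ge\beta_\alpha$.

The closest earlier results known to us concern linearized stability. By the Rutman–Daleckii–Henry theorem (see [5, Theorem 5.1.5] and [3]), the derivative of a $C^{1,\alpha}$ mapping at a stable fixed point has spectral radius at most one. This does not bound the powers of the derivative. Indeed, Gallay, Texier and Zumbrun [3, Section 2] gave smooth mappings of $\ell^2$ with a stable fixed point at which these powers grow almost exponentially. That construction does not address the speed of attraction. Rodrigues and Solà-Morales [9] used Kakutani's weighted shift to build a $C^1$ mapping with an exponentially stable fixed point and an exponentially unstable linearization. Corollary 3 and Theorem 4 identify, on the scale $\omega_\beta$, the speed of uniform attraction that forces linear stability in the class $C^{1,\alpha}$. To our knowledge this threshold is new.

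We borrow three ideas. The first is Landau–Hadamard interpolation applied to iterates, as in [1]. The second is to modify a weighted shift according to the norm of the state, as in [3,9]. The third is the hole-filling construction of Toeplitz sequences [6].

## 2. Asymptotic nonexpansiveness theorems

We call $C$ *admissible* if $C=H$, or if $C$ is bounded, closed and convex with nonempty interior. For such a set there are $r_0,\nu>0$ with the following property:
$$\forall x\in C,\ \forall r\in(0,r_0],\ \exists z:\quad\|z-x\|\le\nu r\ \text{ and }\ \overline B(z,r)\subset C.\tag{2}$$
In the bounded case, choose $\overline B(z_0,r_0)\subset C$, and take $z=x+(r/r_0)(z_0-x)$ and $\nu=\operatorname{diam}C/r_0$.

We say that $S$ is *of class $C^{1,\alpha}$* if it is Fréchet differentiable on $C$ (relative to $C$ at boundary points), $DS$ is bounded, and for some $M\ge1$,
$$\|DS(x)-DS(y)\|\le M\|x-y\|^\alpha,\quad\forall x,y\in C.$$
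Note that $\omega_\beta$ is eventually increasing, and that $\omega_\beta(t)/t^\sigma\to\infty$ for every $\sigma<1$.

We state the first theorem for the nearly Lipschitzian mappings of Sahu [10].

**Theorem 1.** *Let $C$ be an admissible subset of $H$, let $0<\alpha\le1$, and let $S:C\to C$ be of class $C^{1,\alpha}$. Let $\{\kappa_n\}$ and $\{\varepsilon_n\}$ be nonnegative sequences with $\{\kappa_n\}$ bounded, and let $0<\beta<\beta_\alpha$.*

*Assume that, for all large $n$,*

(i) $\|S^nx-S^ny\|\le\kappa_n\|x-y\|+\varepsilon_n$ *for all* $x,y\in C$;

(ii) $\varepsilon_n\le e^{-\omega_\beta(n)}$.

*Then there is a constant $K$ such that, for all large $n$,*
$$\operatorname{Lip}(S^n)\le\kappa_n+K\,(n\varepsilon_n^\alpha)^{1/(1+\alpha)}.\tag{3}$$

*Proof.* Put $p=1+\alpha$, $\kappa=\max\{1,\sup_n\kappa_n\}$, and
$$L_n=\sup_{x\in C}\|DS^n(x)\|,\qquad G_n=\max\{1,L_n\},\qquad n\ge0.$$
Since $C$ is convex, $\operatorname{Lip}(S^n)\le L_n$. The chain rule gives $G_n\le G_1^n$. The main task is to show that $\{G_n\}$ is bounded.

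**Step 1.** We claim that there are $K_0$ and $n_0$ such that
$$L_n\le\kappa_n+K_0\Big(\varepsilon_n^\alpha\sum_{k=0}^{n-1}G_{n-1-k}G_k^p\Big)^{1/p},\quad\forall n\ge n_0.\tag{4}$$

By the chain rule and telescoping,
$$DS^n(x)-DS^n(y)=\sum_{k=0}^{n-1}DS^{n-1-k}(S^{k+1}x)\,\big[DS(S^kx)-DS(S^ky)\big]\,DS^k(y).$$
Hence $\|DS^n(x)-DS^n(y)\|\le h_n\|x-y\|^\alpha$, where
$$h_n=M\sum_{k=0}^{n-1}G_{n-1-k}G_k^p\ge1.$$

Choose $n_0$ so that (i) holds and $\varepsilon_n\le r_0^p$ for $n\ge n_0$. Let $x\in C$ and $0<r\le r_0$, and take $z$ as in (2). For every unit vector $v$,
$$r\|DS^n(z)v\|\le\|S^n(z+rv)-S^nz\|+h_nr^{p}\le\kappa_nr+\varepsilon_n+h_nr^p.$$
Passing from $z$ to $x$, we get
$$\|DS^n(x)\|\le\kappa_n+\varepsilon_n/r+(1+\nu^\alpha)h_nr^\alpha.$$
Take $r=(\varepsilon_n/h_n)^{1/p}\le r_0$, or let $r\to0$ if $\varepsilon_n=0$. This gives (4) with $K_0=(2+\nu^\alpha)M^{1/p}$.

**Step 2.** Fix $\beta'\in(\beta,\beta_\alpha)$ and put $N(E)=E\,e^{\beta'\sqrt{\log E}}$. We claim that there is $E_*\ge e$ such that, for all $E\ge E_*$ and $\lambda>0$,
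$$\big(G_n\le e^{E+p\lambda n},\ \forall n\ge0\big)\quad\Longrightarrow\quad\big(G_n\le e^{E+p\lambda N(E)+\lambda n},\ \forall n\ge0\big).\tag{5}$$

By (ii), we have $(2K_0)^pn\varepsilon_n^\alpha\le e^{-\alpha\omega_\beta(n)/2}$ for large $n$. Moreover, as $E\to\infty$,
$$\frac{\omega_\beta(N(E))}{E}=\exp\Big(\beta'\sqrt{\log E}-\beta\sqrt{\log E+\beta'\sqrt{\log E}}\Big)\to\infty.$$
Since $\omega_\beta$ is eventually increasing, we can choose $E_*\ge\max\{e,\log(2\kappa),n_0\}$ so that
$$K_0\big(n\varepsilon_n^\alpha e^E\big)^{1/p}\le\tfrac12\quad\text{whenever }E\ge E_*\text{ and }n>N(E).\tag{6}$$

Assume the left side of (5), and put $U=e^{E+p\lambda N(E)}\ge2\kappa$. We prove $G_n\le Ue^{\lambda n}$ by induction on $n$. If $n\le N(E)$, then $G_n\le U$. If $n>N(E)$, the induction hypothesis gives
$$\sum_{k=0}^{n-1}G_{n-1-k}G_k^p\le\sum_{k=0}^{n-1}e^{E+p\lambda(n-1-k)}U^pe^{p\lambda k}\le ne^EU^pe^{p\lambda n}.$$
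By (4) and (6), $G_n\le\kappa+\frac12Ue^{\lambda n}\le Ue^{\lambda n}$. This proves (5).

**Step 3.** We claim that $\{G_n\}$ is bounded.

Put $\lambda_0=p(1+\log G_1)$ and $\lambda_j=\lambda_0p^{-j}$, and define
$$E_1=E_*,\qquad E_{j+1}=E_j+\lambda_jN(E_j).$$
Starting from $G_n\le G_1^n$ and applying (5) with $\lambda=\lambda_{j+1}$, we obtain
$$G_n\le e^{E_j+\lambda_jn},\quad\forall n\ge0,\ j\ge1.\tag{7}$$
The numbers $t_j=\log E_j\ge1$ satisfy
$$t_{j+1}-t_j=\log\big(1+\lambda_0\exp(\beta'\sqrt{t_j}-j\log p)\big).$$

Since $\beta'^2<8\log p$, there is $\eta\in(1,2)$ with $b:=\log p-\beta'^2/(4\eta)>0$. The arithmetic–geometric mean inequality gives $\beta'\sqrt{t_j}\le\eta t_j/j+\beta'^2j/(4\eta)$. Therefore
$$0\le t_{j+1}-t_j\le\log\big(1+\lambda_0\exp(\eta t_j/j-bj)\big).\tag{8}$$
In particular, $t_{j+1}\le(1+\eta/j)t_j+\log(1+\lambda_0)$. As $1+\eta/j\le(1+1/j)^\eta$, it follows that
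$$\frac{t_{j+1}}{(j+1)^\eta}\le\frac{t_j}{j^\eta}+\frac{\log(1+\lambda_0)}{(j+1)^\eta}.$$
Since $\eta>1$, summation yields $t_j=O(j^\eta)$. Since $\eta<2$, we then have $\eta t_j/j=o(j)$, so the right side of (8) is summable. Thus $\{E_j\}$ is bounded. Letting $j\to\infty$ in (7) with $n$ fixed proves the claim.

**Step 4.** By Step 3, the sum in (4) is $O(n)$. Hence (4) implies (3). $\square$

Applying Theorem 1 to (1) gives the following result.

**Corollary 2.** *Let $C$ be admissible, let $0<\alpha\le1$, and let $S:C\to C$ be of class $C^{1,\alpha}$ and satisfy (1). Suppose that $c_n\le e^{-\omega_\beta(n)}$ for all large $n$, where $0<\beta<\beta_\alpha$.*

*Then $S$ is asymptotically nonexpansive with a sequence $\{\gamma_n'\}$ satisfying, for some $K$ and all large $n$,*
$$\gamma_n'\le\tfrac12\gamma_n+K\big(nc_n^{\alpha/2}\big)^{1/(1+\alpha)}.$$
*In particular, $\sum\gamma_n<\infty$ implies $\sum\gamma_n'<\infty$.*

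*Proof.* Take $\kappa_n=\sqrt{1+\gamma_n}\le1+\gamma_n/2$ and $\varepsilon_n=\sqrt{c_n}$. For $\beta<\tilde\beta<\beta_\alpha$, we have $\varepsilon_n\le e^{-\omega_{\tilde\beta}(n)}$ for large $n$, so Theorem 1 applies. The finitely many remaining powers of $S$ are Lipschitz. Finally, $c_n$ decays faster than every power of $n$, so the added term is summable. $\square$

For these mappings, the hypotheses on $S$ in [8, Theorem 1] can therefore be met with $c_n=0$, after replacing $\{\gamma_n\}$ by another summable sequence.

The choice $\kappa_n=0$ reveals a gap in the possible speeds of uniform attraction.

**Corollary 3.** *Let $C$ be admissible, let $0<\alpha\le1$, and let $S:C\to C$ be of class $C^{1,\alpha}$. Suppose that $\operatorname{diam}S^n(C)\le e^{-\omega_\beta(n)}$ for all large $n$, where $0<\beta<\beta_\alpha$.*

*Then some power of $S$ is a strict contraction. Consequently, $S$ has a unique fixed point $q$, the spectral radius of $DS(q)$ is less than one, and $\operatorname{diam}S^n(C)$ decays exponentially.*

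*Proof.* Theorem 1 gives $\operatorname{Lip}(S^n)\to0$, and the convergence is exponential by submultiplicativity. Now use the Banach contraction principle together with $\|DS(q)^n\|\le\operatorname{Lip}(S^n)$ and $\operatorname{diam}S^{m+n}(C)\le\operatorname{Lip}(S^n)\operatorname{diam}S^m(C)$. $\square$

Some assumption on the shape of $C$ is needed in these results. Let $C=\{x\in\ell^2:|x_i|\le b_i\text{ for all }i\}$ with $0<2b_{i+1}\le b_i$, and let $S$ be twice the backward shift. Then $S$ is linear and $\operatorname{Lip}(S^n)=2^n$. On the other hand, $\operatorname{diam}S^n(C)\le2^{n+2}b_{n+1}$, which can be made to decay as fast as we wish.

## 3. Sharpness theorems

The examples below use a cancellation. To suppress a small signal smoothly, we inject a much smaller negative copy of it into an auxiliary channel, amplify the copy, and add it back. This is done at infinitely many scales. The auxiliary channels make the powers of the linearization unbounded, while the cancellations make every orbit decay rapidly.

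**Theorem 4.** *Let $H$ be infinite-dimensional, let $C\subset H$ be admissible, and let $q$ be an interior point of $C$. In each of the following cases there is a mapping $S:C\to C$ with*
$$F(S)=\{q\},\qquad\lim_{n\to\infty}\|DS(q)^n\|=\infty,$$
*and with the stated properties, where $d_n=\operatorname{diam}S^n(C)$.*

(a) *Given $0<\alpha\le1$, the mapping is of class $C^{1,\alpha}$, and $d_n\le e^{-\omega_{\beta_\alpha}(n)}$ for all large $n$.*

(b) *The mapping is $C^\infty$ with bounded derivatives of every positive order, and for each $\sigma<1$ we have $d_n\le e^{-n^\sigma}$ for all large $n$.*

(c) *Given any positive null sequence $\{\delta_n\}$, the mapping has a bounded, uniformly continuous derivative, and $d_n\le\delta_n$ for all large $n$.*

*In each case $S$ satisfies (1) with $\gamma_n=0$ and $c_n=d_n^2$ for all large $n$, but $S$ is not asymptotically nonexpansive.*

*Proof.* The last assertion follows from the others, because every power of $S$ is Lipschitz and $\operatorname{Lip}(S^n)\ge\|DS(q)^n\|$.

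It suffices to construct a mapping $S$ of a separable Hilbert space $H_0$ into its closed unit ball, with $S0=0$ and the required properties at $q=0$. Indeed, identify $H_0$ with a closed subspace of $H$, let $P$ be the orthogonal projection onto it, and choose $0<\rho\le1$ with $\overline B(q,\rho)\subset C$. Then $x\mapsto q+\rho S(P(x-q)/\rho)$ has the same properties on $C$. The uniqueness of the fixed point follows from $d_n\to0$.

**Step 1.** We construct $S$ from parameters to be chosen in Steps 4 and 5.

Let $a_j>0$, and let $m_j,f_j,g_j$ be positive integers for $j\ge1$. With $f_0=\ell_0=1$, assume that
$$m_jf_{j-1}=f_j+g_j+2,\qquad\ell_j=m_j\ell_{j-1}\to\infty,\qquad\sum_j2^{-g_j}<\infty.\tag{9}$$

We first partition $Z_0=\{0,1,2,\dots\}$ into blocks. Suppose that $Z_{j-1}$ has period $\ell_{j-1}$ and has $f_{j-1}$ elements in each period. Every interval $[k\ell_j,(k+1)\ell_j)$, $k\ge0$, then contains $f_j+g_j+2$ elements of $Z_{j-1}$. We call the first $g_j+2$ of them a *block of level $j$*, and we put the remaining $f_j$ into $Z_j$. Since $\min Z_j>\min Z_{j-1}$, every nonnegative integer belongs to exactly one block. The set $Z_j$ is the union of the blocks of level greater than $j$.

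Let $V$ have an orthonormal basis $\{e_\xi\}$ indexed by the finitely supported sequences $\xi\in\{0,1\}^{\mathbb N}$. Identify the digits $0$ and $1$ with $(1,0)^T$ and $(0,1)^T$. A $2\times2$ matrix $X$ then acts on the $j$th digit as an operator $X^{[j]}$ on $V$. We have $\|X^{[j]}\|=\|X\|$, and operators acting on different digits commute. For $0\le s\le1$, put
$$J_j(s)=\begin{pmatrix}1&0\\-s2^{-g_j}&0\end{pmatrix},\qquad W=\begin{pmatrix}1&0\\0&2\end{pmatrix},\qquad R=\begin{pmatrix}1&1\\0&0\end{pmatrix}.$$
All three have norm at most $2$, and
$$\|W^kJ_j(s)\|\le\sqrt2\quad(0\le k\le g_j),\qquad RW^{g_j}J_j(s)=\begin{pmatrix}1-s&0\\0&0\end{pmatrix}.\tag{10}$$

Fix a $C^\infty$ function $\varphi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,\frac14]$ and $1$ on $[1,\infty)$. Let $H_0=\ell^2(Z_0;V)$. For $x\in H_0$ and $t$ in a block of level $j$, set
$$M_t(x)=\begin{cases}J_j\big(\varphi(\|x\|^2/a_j^2)\big)^{[j]},&t\text{ is the first element of the block},\\ R^{[j]},&t\text{ is the last element of the block},\\ W^{[j]},&\text{otherwise}.\end{cases}$$
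Finally, define
$$(Tx)_0=0,\qquad(Tx)_{t+1}=M_t(x)x_t,\qquad Sx=\big(1-\varphi(4\|x\|^2)\big)Tx.$$
Since $\|Tx\|\le2\|x\|$ and $Sx=0$ for $\|x\|\ge\frac12$, the mapping $S$ takes values in the closed unit ball. Also $S0=0$.

**Step 2.** We claim that the following statements hold:

(A) $DS$ exists and is bounded and uniformly continuous;

(B) if $\sum_j2^{-g_j}a_j^{-\alpha}<\infty$, then $S$ is of class $C^{1,\alpha}$;

(C) if $\sum_j2^{-g_j}a_j^{-k}<\infty$ for every $k\ge 1$, then $S$ is $C^\infty$ with bounded derivatives;

(D) $\|DS(0)^n\|\to\infty$.

Define the linear operator $L$ by $(Lx)_0=0$ and $(Lx)_{t+1}=M_t(0)x_t$. Put $\Phi_a(x)=\varphi(\|x\|^2/a^2)x=a\Phi_1(x/a)$. Since $J_j(s)$ is affine in $s$,
$$T=L+\sum_{j\ge1}2^{-g_j}B_j\Phi_{a_j},$$
where the $B_j$ are linear operators of norm at most one.

The mapping $\Phi_1$ is smooth and equals the identity outside the unit ball. All its derivatives of positive order are bounded. By scaling, $\|D^k\Phi_a\|\le b_ka^{1-k}$ for $k\ge1$, and the $\alpha$-Hölder constant of $D\Phi_a$ is at most $b_0a^{-\alpha}$, with constants $b_k$ independent of $a$. Termwise differentiation proves (A)–(C) for $T$. Multiplication by the smooth cutoff with bounded support preserves these properties. Since $D\Phi_a(0)=0$, we have $DS(0)=L$.

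To prove (D), let $t_0$ be the first element of the first block of level $j$. Consider the unit vector whose only nonzero coordinate is $e_\xi$, at position $t_0+1$, where $\xi_j=1$ and all other digits vanish. Each of $J_i(0)$, $W$ and $R$ fixes $(1,0)^T$, while
$$RW^{g_j}(0,1)^T=2^{g_j}(1,0)^T.$$
Hence $\|L^n\|\ge2^{g_j}$ for all $n\ge\ell_j$, and (D) follows from (9).

**Step 3.** Put $Q_j=2+\frac12\log_2\ell_j+\sum_{i<j}(g_i+1)$. We claim that
$$\operatorname{diam}S^n(H_0)\le2^{Q_j+f_j}a_j,\quad\forall j\ge1,\ n\ge2\ell_j.\tag{11}$$

Consider a product of consecutive matrices of one level $i$, where the parameters $s\in[0,1]$ may vary from block to block. If the product starts at the beginning of a block, its norm is at most $\sqrt2$ by (10). In general it starts with a factor $W^k$ or $RW^k$, $k\le g_i$, followed by a product of the previous kind. Its norm is therefore at most $2^{g_i+1}$.

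Fix $x\in H_0$ and $n\ge2\ell_j$, and write $x^k=S^kx$. We have $x^n_t=0$ for $t<n$. For $t\ge n$, consider the last block of level $j$ all of whose elements are less than $t$, and write its first element as $t-w$. Then $1\le w<2\ell_j$, and $w$ depends only on the residue of $t$ modulo $\ell_j$. By the definition of $S$,
$$x^n_t=\chi\,M_{t-1}(x^{n-1})\cdots M_{t-w}(x^{n-w})\,x^{n-w}_{t-w}\tag{12}$$
for some $\chi\in[0,1]$. Since different levels commute, we may group the factors in (12) by level, keeping the order within each level.

If $\|x^{n-w}\|\ge a_j$, the group of level $j$ starts with a complete block with $s=1$. By (10), $x^n_t=0$.

Suppose instead that $\|x^{n-w}\|<a_j$. The group of level $j$ has norm at most $\sqrt2$, and each group of level $i<j$ has norm at most $2^{g_i+1}$. The remaining factors are indexed by $Z_j\cap[t-w,t-1]$. Within each period, the elements of $Z_j$ come after the block of level $j$, and the block following the chosen one has not ended before $t$. Hence this set has at most $f_j$ elements. It follows that
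$$\|x^n_t\|\le K_j\|x^{n-w}_{t-w}\|,\qquad K_j=2^{1+f_j+\sum_{i<j}(g_i+1)}.$$

The number $w$, and hence the case that occurs, is the same for all $t\ge n$ in one residue class modulo $\ell_j$. In both cases the sum of $\|x^n_t\|^2$ over that class is at most $K_j^2a_j^2$. Summing over the $\ell_j$ classes gives $\|x^n\|\le\sqrt{\ell_j}K_ja_j$, which proves (11).

**Step 4.** We prove (a).

Put $p=1+\alpha$ and $\theta=\log p$. Define recursively
$$m_j=\big\lceil16\,p^{\,j+\sqrt j}\big\rceil,\qquad u_j=m_jf_{j-1},\qquad f_j=\Big\lfloor\frac{u_j}{p+j^{-2}}\Big\rfloor,\qquad g_j=u_j-f_j-2,$$
and let $a_j=2^{-(g_j-j)/\alpha}$. Since $p+j^{-2}\le3$, we have $f_j\ge5f_{j-1}$ and $u_j\le4f_j$. Also,
$$g_j+2\ge(\alpha+j^{-2})f_j\ge5^j/j^2.\tag{13}$$
Thus $g_j\ge3$ and (9) holds. Moreover $2^{-g_j}a_j^{-\alpha}=2^{-j}$, so $S$ is of class $C^{1,\alpha}$ by (B).

We have $\log\ell_j=O(j^2)$ and
$$\sum_{i<j}(g_i+1)\le4\sum_{i<j}f_i\le5f_{j-1}\le20f_j/m_j.$$
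Hence $Q_j=o(f_j/j^2)$. By (13),
$$f_j+\log_2a_j\le-\frac{f_j}{\alpha j^2}+\frac{j+2}{\alpha}.$$
As $(\log2)/\alpha>\frac12$, estimate (11) yields, for large $j$,
$$d_n\le\exp\Big(-\frac{f_j}{2j^2}\Big),\quad\forall n\ge2\ell_j.\tag{14}$$

It remains to compare this exponent with $\omega_{\beta_\alpha}$. We have $f_j/\ell_j=\prod_{i\le j}f_i/u_i$, and the factors are positive and equal to $p^{-1}(1+O(i^{-2}))$. Therefore
$$\log f_j=\log\ell_j-j\theta+O(1).$$
From $\log m_{j+1}=\theta(j+\sqrt j)+O(1)$ we obtain
$$\log\ell_{j+1}=\theta\big(\tfrac12j^2+\tfrac23j^{3/2}+O(j)\big).$$
Since $\beta_\alpha=\sqrt{8\theta}$, this gives
$$\beta_\alpha\sqrt{\log\ell_{j+1}}=2\theta\big(j+\tfrac23\sqrt j\big)+O(1).$$

Let $j$ be large and $2\ell_j\le n<2\ell_{j+1}$. By monotonicity, $\omega_{\beta_\alpha}(n)\le2\ell_{j+1}\exp(-\beta_\alpha\sqrt{\log\ell_{j+1}})$. Consequently,
$$\begin{aligned}\log\frac{\omega_{\beta_\alpha}(n)}{f_j/(2j^2)}&\le\log m_{j+1}+j\theta+2\log j-\beta_\alpha\sqrt{\log\ell_{j+1}}+O(1)\\&=-\tfrac13\theta\sqrt j+2\log j+O(1).\end{aligned}$$
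The last expression tends to $-\infty$. Together with (14), this proves (a).

**Step 5.** We prove (b) and (c).

In both cases take
$$f_j=2^{j+2}f_{j-1},\qquad g_j=jf_j-2,\qquad m_j=(j+1)2^{j+2}.$$
Then (9) holds, $\ell_j=(j+1)!\,f_j$, and $Q_j=o(f_j)$.

For (b), put $a_j=2^{-3f_j}$. The numbers $2^{-g_j}a_j^{-k}=4\cdot2^{-(j-3k)f_j}$ are summable for every $k$, so (C) applies. By (11), $d_n\le e^{-f_j}$ for large $j$ and $n\ge2\ell_j$. Both $\log f_j$ and $\log(2\ell_{j+1})$ are asymptotic to $\frac12j^2\log2$. Thus, for each $\sigma<1$ and all large $j$, we have $f_j\ge n^\sigma$ whenever $n<2\ell_{j+1}$. This proves (b).

For (c), choose $a_j>0$ so small that
$$2^{Q_j+f_j}a_j\le\min\{\delta_n:1\le n<2\ell_{j+1}\}.$$
The conclusion follows from (A) and (11). $\square$

Combining Corollary 2 with Theorem 4(a) answers the question of Section 1 on the scale $\omega_\beta$, including the endpoint.

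**Corollary 5.** *Let $C$ be an admissible subset of an infinite-dimensional real Hilbert space, let $0<\alpha\le1$, and let $\beta>0$. The following statements are equivalent:*

(i) *every mapping $S:C\to C$ of class $C^{1,\alpha}$ that satisfies (1) with some null sequence $\{\gamma_n\}$ and with $c_n=\exp\big(-ne^{-\beta\sqrt{\log n}}\big)$ is asymptotically nonexpansive;*

(ii) $\beta<\sqrt{8\log(1+\alpha)}$.

*Proof.* Corollary 2 shows that (ii) implies (i). If $\beta\ge\beta_\alpha$, the mapping of Theorem 4(a) satisfies $d_n^2\le e^{-\omega_\beta(n)}$ for all large $n$. Taking $\gamma_n=\operatorname{Lip}(S^n)^2$ for the finitely many other $n$, and $\gamma_n=0$ otherwise, we see that (i) fails. $\square$

Theorem 4(a) also shows that Corollary 3 fails at $\beta=\beta_\alpha$ in infinite dimensions. We have not determined the optimal rate in finite dimensions, or the exact threshold for $C^\infty$ mappings.

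## References

[1] A. Avila, B. Fayad, P. Le Calvez, D. Xu and Z. Zhang, On mixing diffeomorphisms of the disk, arXiv:1509.06906.

[2] R. E. Bruck, T. Kuczumow and S. Reich, Convergence of iterates of asymptotically nonexpansive mappings in Banach spaces with the uniform Opial property, Colloq. Math., 65 (1993) 169-179.

[3] T. Gallay, B. Texier and K. Zumbrun, On nonlinear stabilization of linearly unstable maps, arXiv:1606.07573.

[4] K. Goebel and W. A. Kirk, A fixed point theorem for asymptotically nonexpansive mappings, Proc. Amer. Math. Soc., 35 (1972) 171-174.

[5] D. Henry, Geometric Theory of Semilinear Parabolic Equations, Lecture Notes in Mathematics 840, Springer, Berlin, 1981.

[6] K. Jacobs and M. Keane, 0-1-sequences of Toeplitz type, Z. Wahrscheinlichkeitstheorie verw. Gebiete, 13 (1969) 123-131.

[7] T. H. Kim, Review on several nonlinear mappings, RIMS Kôkyûroku, No. 1923.

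[8] E. Naraghirad, N.-C. Wong and J.-C. Yao, Strong convergence theorems by a hybrid extragradient-like approximation method for asymptotically nonexpansive mappings in the intermediate sense in Hilbert spaces.

[9] H. M. Rodrigues and J. Solà-Morales, An example on Lyapunov stability and linearization, arXiv:1902.02111.

[10] D. R. Sahu, Fixed points of demicontinuous nearly Lipschitzian mappings in Banach spaces, Comment. Math. Univ. Carolin., 46 (2005) 653-666.

[11] D. R. Sahu, H.-K. Xu and J.-C. Yao, Asymptotically strict pseudocontractive mappings in the intermediate sense, Nonlinear Analysis, 70 (2009) 3502-3511.
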